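# Query Biased Densest Connected Subgraph: On the Decay Factor and the Single-Query Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To keep free riders out of a local community, Wu, Jin, Li, and Zhang weight the nodes by a random walk with decay factor $c$ and search for the query biased densest connected subgraph (QDC). The problem is NP-hard, and their algorithm resorts to heuristics on some inputs. We ask how the decay factor affects the quality that an efficient algorithm can guarantee. For one query node, edge-weighted graphs, and every fixed rational $c\in(0,1)$, we show that the approximation threshold is exactly $1-c/2$. Every smaller ratio is achievable in polynomial time. By the recent Unique Games Theorem, no larger ratio is achievable unless P = NP. In contrast, the worst-case ratio between the optimum of QDC and the optima of its two known relaxations is $(2-2c)/(2-c)$, which vanishes as $c$ approaches 1. When the number $k$ of query nodes is unbounded, we show that the best ratio for fixed $c$ is $\Theta(1/\log k)$ unless P = NP.

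## 1. INTRODUCTION

Local community detection looks for a well-knit group of nodes around a given query. Wu, Jin, Li, and Zhang [18] observed that common goodness metrics reward the inclusion of dense subgraphs unrelated to the query, which they called free riders. Their remedy charges each node the reciprocal of its random walk proximity to the query. The QDC problem then maximizes the ratio of edge weight to node weight over connected subgraphs containing the query.

QDC is NP-hard, and two guarantees are given in [18]. With one query node, the problem is polynomial if the decay factor $c$ is below the reciprocal of the largest number of neighbors. An approximation ratio also holds if the solution of a relaxation happens to have a suitable component. The remaining inputs are left to heuristics. To our knowledge, no ratio valid on all inputs has been given for the decay factors used in practice, which range from 0.6 to 0.95 in [18].

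The decay factor was introduced as a modeling parameter. However, the node weights are determined by the graph and by $c$, so $c$ also restricts which optimization instances can occur. In this paper, we ask *how much easier the random walk makes the problem*. For one query node and fixed $c$, the answer is exact: the approximation threshold on edge-weighted graphs is $1-c/2$ (Theorems 3 and 5). Table 1 compares it with the best guarantee that can be measured against the relaxations of [18] (Theorem 2).

**Table 1: Worst-case ratios for one query node**

| Decay factor | $c$ | 0.6 | 0.9 | 0.95 |
|---|---|---|---|---|
| Gap of the relaxations | $(2-2c)/(2-c)$ | 0.571 | 0.182 | 0.095 |
| Approximation threshold | $1-c/2$ | 0.700 | 0.550 | 0.525 |

We first identify what the random walk provides. Every node can be joined to the query for at most $c/(1-c)$ times its own weight. Conversely, arbitrary polynomially bounded node weights can be simulated so that this price is almost exact. We use the simulation to build hard instances from many small free riders, each just dense enough to pay for its own connection.

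The matching algorithm puts the free rider effect to work. It treats dense components as prizes, which a subgraph collects by touching them. The main obstacle is a heavy node that connects many light pieces, since choosing the pieces is a set packing problem. We show that either a good community of bounded size exists, or local search solves the most profitable part of this packing problem exactly. A greedy step handles the rest. The exponent of the running time depends on $c$ and on the accuracy, so the algorithm is of theoretical interest, and we report no experiments.

## 2. RELATED WORK

**Free riders:** Later formulations that address free riders include the closest truss community [8] and density modularity [12]; see [5] for a survey of community search. The former has a tight factor 2 for its diameter objective. Neither gives a guarantee for the query biased density.

**Constrained dense subgraphs:** Connectivity constraints without query biased weights are studied in [1, 2]. The densest subgraph with at least $k$ nodes admits ratio $1/2$ [11], which is optimal under the Small Set Expansion Hypothesis [15]. That problem forces a large solution. In QDC the solution may be small, and our reduction has to allow for this. Node-weighted Steiner trees admit a logarithmic approximation [13], which we use for multiple query nodes.

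**Techniques:** Lemma 1 is a quantitative form of the absence of local maxima in the penalized hitting probability [19], [18, Lemma 10]. We also use balanced edge allocations [3, 7], bounded exchanges for set packing [9], and the greedy rule for coverage minus cost [6]. The repeated removal of partial labelings in our reduction follows Trevisan's algorithm for maximum cut [17].

## 3. PROBLEM FORMULATION

This section recalls the definitions of [18]. Table 2 collects the notation.

**Table 2: Main symbols**

| Symbols | Definitions |
|---|---|
| $G(V,E)$; $n$ | the input graph; its number of nodes |
| $w(u,v)$; $w(u)$; $w_{\max}$ | edge weight; weighted degree; maximum weighted degree |
| $e(S)$ | total weight of the edges inside $S$ |
| $c$; $K$ | decay factor; $K=c/(1-c)$ |
| $r(u)$; $\pi(u)$ | proximity; node weight $1/r(u)$ |
| $\rho(S)$ | query biased density $e(S)/\pi(S)$ |
| $\rho^*$; $\rho'$; $\rho''$ | optimal values of QDC; QDC′; QDC″ |

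The graph $G$ is simple and connected, has at least one edge, and has positive rational edge weights. The decay factor is a fixed rational number in $(0,1)$. Functions on nodes are extended to sets by summation. A nonempty node set is called connected if it induces a connected subgraph.

For a nonempty query set $Q$, the penalized hitting probability is given by $r(u)=1$ on $Q$ and

$$r(u)=c\sum_{v}\frac{w(u,v)}{w_{\max}}\,r(v)\qquad(u\notin Q).\tag{1}$$

The right side is a contraction in the maximum norm, so the solution is unique. It satisfies $0<r\le 1$ and can be computed exactly in polynomial time.

**PROBLEM 1.** [QDC] *Given $G$ and $Q$, find a set $S$ that maximizes $\rho(S)$ subject to*

*1) $Q\subseteq S$;*

*2) $S$ is connected.*

A set meeting both conditions is *feasible*. The relaxation QDC′ drops condition 2, and QDC″ drops both conditions. Both relaxations are solvable in polynomial time for any given positive node weights [18, Section 6], and $\rho^*\le\rho'\le\rho''$. An algorithm has *ratio* $\tau\le1$ if it always returns a feasible set of density at least $\tau\rho^*$.

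Except in Lemma 1 and Section 7, we take $Q=\{q\}$.

## 4. NODE WEIGHTING

In this section, we bound the cost of reaching the query. We then show that the bound can be made nearly tight for prescribed node weights.

### 4.1 The Cost of Reaching the Query

Let $d(v)$ be the least total node weight of a path from $v$ to a query node, not counting $v$ itself.

**LEMMA 1.** *For every query set and every node $v$, $d(v)\le K\pi(v)$.*

PROOF. The coefficients in (1) sum to at most $c$. Hence a non-query node $u$ has a neighbor with proximity at least $r(u)/c$, that is, with weight at most $c\pi(u)$. Follow such neighbors from $v$. The weights strictly decrease, so we reach a query node, at a cost of at most $(c+c^2+\cdots)\pi(v)$. □

### 4.2 Simulating Prescribed Weights

Let $H$ be a graph with positive rational edge weights $w_H$ and node weights $\mu$. For a connected set $C$ in $H$, define

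$$\Phi(C)=\frac{e_H(C)}{\mu(C)+K\min_{u\in C}\mu(u)}.$$

This is the density of $C$ after paying the price in Lemma 1. The next theorem turns the maximization of $\Phi$ into an instance of QDC whose weights come from (1).

**THEOREM 1.** *Fix a rational $\eta\in(0,1)$. Let $R$ be a positive integer such that $1/R\le\mu(u)\le R$ and $w_H(u)\le R$ for all $u$. In time polynomial in $R$ and the size of $H$, we can construct a graph $G$ containing $V(H)$, a query node $q$, and a number $\xi>0$ such that*

*1) $\rho^*\ge\xi\,\Phi(C)$ for every connected set $C$ in $H$;*

*2) every feasible $S$ satisfies $\rho(S)\le\xi\big(\eta+(1+\eta)\max_C\Phi(C)\big)$, where $C$ ranges over the components of $H[S\cap V(H)]$, and an empty maximum is 0.*

PROOF. Choose a rational $\gamma\in(0,c)$ and an integer $J\ge1$ with $\gamma+\cdots+\gamma^J\ge K/(1+\eta)$ and $\gamma^J\le\eta$. Both depend only on $c$ and $\eta$. Put

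$$b=\frac{\gamma}{c},\qquad \zeta=\frac{\min\{b,1-b\}}{2R^3},\qquad A=\left\lceil\frac{2R}{\eta\zeta\gamma^J}\right\rceil .$$

Note that $1/A\le\min\{b,1-b\}/4$.

Multiply the edge weights of $H$ by $\zeta$. At each node $u$ of $H$, attach a new complete $A$-ary tree of depth $J$ with root $u$. For this tree, define

$$\omega_0=b-\gamma\zeta\sum_v w_H(u,v)\frac{\mu(u)}{\mu(v)},\qquad \omega_j=b-\frac{\gamma^2\omega_{j-1}}{A}\quad(1\le j\le J).$$

All these numbers lie in $[b/2,b]$. Give each edge between depths $j$ and $j+1$ the weight $\omega_j/A$. Join each leaf to a new node $q$ by an edge of weight $\nu\gamma^{-J-1}\omega_J/\mu(u)$. Here $\nu>0$ is common to all trees and is chosen so that $w(q)=1$. The construction has polynomial size because $J$ is constant.

The $A^J$ edges from one tree to $q$ have equal weights, so each weighs at most $1/A$. Roots, internal nodes, and leaves therefore have degrees at most $b+\zeta R$, $b+1/A$, and $2/A$, respectively. Thus $w_{\max}=1$.

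We claim that a node at depth $j$ in the tree of $u$ has proximity $\nu\gamma^{-j}/\mu(u)$. Substitute these values into (1) and divide by the left side. At a root and at depth $1\le j\le J$, the equations become

$$1=c\Big(\frac{\omega_0}{\gamma}+\zeta\sum_v w_H(u,v)\frac{\mu(u)}{\mu(v)}\Big),\qquad 1=c\Big(\frac{\omega_j}{\gamma}+\frac{\gamma\omega_{j-1}}{A}\Big).$$

Both hold by definition, so the claim follows from uniqueness. Such a node thus has weight $\gamma^j\mu(u)/\nu$. Set $\xi=\zeta\nu$. Part 1 follows by applying Lemma 1 to the lightest node of $C$.

For part 2, charge each tree edge to its deeper endpoint, and each edge at $q$ to its leaf. A non-root tree node $v$ is charged at most $2/A\le\eta\zeta\gamma^J/R\le\eta\xi\pi(v)$. So the edges outside $H$ contribute at most $\eta\xi$ to $\rho(S)$.

Now take a component $C$ and a simple path in $G[S]$ from $C$ to $q$. The path leaves $C$ by entering a tree rooted in $C$. It cannot return to that root, so it visits every depth of the tree. Different components use different trees. Hence

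$$\nu\,\pi(S)\ge\frac1{1+\eta}\sum_C\Big(\mu(C)+K\min_{u\in C}\mu(u)\Big).$$

The edges of $H$ inside $S$ have total weight $\zeta\sum_C e_H(C)$, and part 2 follows. □

### 4.3 The Gap of the Two Relaxations

**THEOREM 2.** *For one query node, a feasible set of density at least*

$$\frac{\rho''}{1+K/2}=\frac{2-2c}{2-c}\,\rho''$$

*can be found in polynomial time. Over edge-weighted graphs, the infima of $\rho^*/\rho'$ and $\rho^*/\rho''$ both equal $(2-2c)/(2-c)$.*

PROOF. Some component $C$ of a solution to QDC″ has density $\rho''$. It has at least two nodes, so its lightest node can be joined to $q$ at a cost of at most $K\pi(C)/2$.

For tightness, apply Theorem 1 to a single edge with all weights equal to 1. Then $\rho^*\le\xi(\eta+(1+\eta)/(2+K))$. Since $r\le1$ at the leaves, $\nu\le\gamma^J\le\eta$. The set $V(H)\cup\{q\}$ thus shows that $\rho'\ge\xi/(2+\eta)$. Let $\eta$ tend to 0. □

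## 5. HARDNESS OF APPROXIMATION

This section proves the upper limit on the ratio.

**THEOREM 3.** *Fix a rational $c\in(0,1)$ and a constant $\tau>1-c/2$. Unless P = NP, no polynomial time algorithm has ratio $\tau$ for QDC on edge-weighted graphs with one query node.*

A *unique game* consists of a graph of variables, an alphabet, and one constraint on each edge. A constraint is a bijection between the labels of its two endpoints. The *value* of the game is the largest fraction of constraints satisfied by a labeling. We rely on the following result, conjectured by Khot [10] and proved in the 2026 preprint [16, Theorem 1.1]. It is used only for Theorem 3.

**THEOREM 4.** [Unique Games Theorem] *For all $\varepsilon_1,\varepsilon_2\in(0,1/2)$, there is a fixed alphabet over which it is NP-hard to distinguish games of value at least $1-\varepsilon_1$ from games of value at most $\varepsilon_2$, on simple unweighted graphs.*

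### 5.1 The Construction

Fix rationals $0<\eta\le\alpha<1$. Consider a game without isolated variables, and let $\Delta_z$ be the degree of variable $z$. We build a graph $H$ as follows.

1. For each variable $z$ and label $i$, create a *label node* $(z,i)$ of weight $\Delta_z$.
2. Join $(y,i)$ and $(z,j)$ by a *constraint edge* of weight 2 if $yz$ is a constraint satisfied by the labels $i,j$.
3. For each $z$, create a *pair* $p_z,p'_z$ of nodes, each of weight $\Delta_z/K$. Join them by an edge of weight $(1+2/K)\Delta_z$.
4. Join $p_z$ to every $(z,i)$, and join all label nodes that are not yet adjacent. Give these edges equal weights summing to $\eta$.

The pairs are the free riders. A pair alone has $\Phi=1$, because its surplus $\Delta_z$ exactly pays for reaching the query. It can also be reached through one of its label nodes, at the same price. The second route gives a gain only if the chosen labels satisfy constraints.

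**LEMMA 2.** *If the game has at least $1/\eta$ variables and value at least $1-\eta$, then some connected set $C$ satisfies*

$$\Phi(C)\ge\Phi_\eta:=\frac{2+2/K-\eta}{1+2/K+\eta}.$$

PROOF. Take all pairs and the label nodes of an optimal labeling. This set is connected. With $\Delta=\sum_z\Delta_z$, its edge weight is at least $(1-\eta)\Delta+(1+2/K)\Delta$, and its node weight is $(1+2/K)\Delta$. Moreover, $K\min_{u\in C}\mu(u)\le\min_z\Delta_z\le\eta\Delta$. □

As $\eta$ tends to 0, $\Phi_\eta$ tends to $(2K+2)/(K+2)=2/(2-c)$. In the other direction, any set with $\Phi$ noticeably above 1 yields a useful partial labeling, however small the set is.

**LEMMA 3.** *Let $C$ be connected with $\Phi(C)\ge1+2\alpha$. Let $Y$ be the set of variables that have a label node in $C$, and let $F$ be the set of constraints touching $Y$. Then $F\ne\emptyset$, and some labeling of $Y$ satisfies at least $\alpha^3|F|/7$ constraints with both endpoints in $Y$.*

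PROOF. A connected set without label nodes lies in one pair and has $\Phi\le1$. So the set $X$ of label nodes in $C$ is nonempty, $F\neq\emptyset$, and $\mu(X)\ge1$. Let $k_z$ be the number of label nodes of $z$ in $X$. Let $t_{yz}$ be the number of constraint edges inside $X$ that come from $yz$. Since constraints are bijections, $t_{yz}\le\min\{k_y,k_z\}$.

The pair of $z$ can meet $C$ only if $z\in Y$, and it contributes at most $\Delta_z$ to $e_H(C)-\mu(C)$. Thus

$$2\alpha\mu(X)\le e_H(C)-\mu(C)\le 2\sum_{yz\in F}t_{yz}+\eta+\sum_{z\in Y}\Delta_z-\mu(X).$$

We have $\eta\le\alpha\mu(X)$ and $\mu(X)=\sum_{z\in Y}\Delta_zk_z$. Distributing the terms over the constraints gives

$$\sum_{yz\in F}\Big(2t_{yz}-\sum_{u\in\{y,z\}\cap Y}\big((1+\alpha)k_u-1\big)\Big)\ge0 .$$

A summand with $t_{yz}=0$ is at most $-\alpha$. A summand with $t_{yz}\ge1$ is at most $2-\alpha(k_y+k_z)$. Call $yz$ *good* if $t_{yz}\ge1$ and $k_y+k_z<3/\alpha$. Good summands are at most 2, and all others are at most $-\alpha$. So at least $\alpha|F|/3$ constraints are good.

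Give each $z\in Y$ one of its $k_z$ labels, uniformly and independently. A good constraint is satisfied with probability at least $1/(k_yk_z)\ge4\alpha^2/9$. The expected number of satisfied constraints is at least $4\alpha^3|F|/27\ge\alpha^3|F|/7$. □

### 5.2 The Reduction

PROOF OF THEOREM 3. Suppose that an algorithm has ratio $\tau$. Since $2\tau/(2-c)>1$, we can fix $\alpha$, and then $\eta\le\alpha$, such that

$$\tau\,\Phi_\eta\ge\eta+(1+\eta)(1+2\alpha).\tag{2}$$

We distinguish games of value at least $1-\eta/2$ from games of value at most $\alpha^3/15$. By taking disjoint copies, we may assume that the game has $m\ge\eta^{-2}$ constraints.

While more than $m/2$ constraints remain, perform the following round.

1. Discard isolated variables and build $H$ from the remaining game.
2. Apply Theorem 1, for which $R=O(m)$ suffices, and run the algorithm on $G$ to obtain $S$.
3. If no component $C$ of $H[S\cap V(H)]$ has $\Phi(C)\ge1+2\alpha$, reject. Otherwise take such a component, and delete its variables $Y$ and constraints $F$ from the game.

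Accept if the loop ends without rejection. Every round deletes a constraint or rejects, so the procedure takes polynomial time.

Suppose that the original value is at least $1-\eta/2$. Then each game considered has value at least $1-\eta$ and at least $\sqrt m\ge1/\eta$ variables. Lemma 2 and part 1 of Theorem 1 give $\rho(S)\ge\tau\xi\Phi_\eta$. By part 2 and (2), the required component exists. Hence we accept.

Conversely, suppose that we accept. The deleted sets $Y$ are disjoint, so their labelings from Lemma 3 can be combined. They satisfy at least $\alpha^3m/14$ constraints, and the value exceeds $\alpha^3/15$. Theorem 4 now implies P = NP. □

## 6. ALGORITHMS

In this section, we match Theorem 3.

**THEOREM 5.** *For one query node and fixed rationals $c,\varepsilon\in(0,1)$, QDC has a deterministic algorithm with ratio $1-c/2-\varepsilon$. Its running time is $n^{O(\varepsilon^{-3}(1-c)^{-2})}$ times a polynomial in the input length.*

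Put

$$\delta=\varepsilon/3,\qquad L=\lceil(1+K)/\delta\rceil,\qquad M=\lceil L/\delta\rceil .$$

The core of the algorithm is a test for a target density $\lambda\ge\rho''/(1+K/2)$. The test either finds a feasible set of density at least $\lambda/(1+\delta)$, or fails, in which case $\rho^*\le(1+\delta)\lambda/(1-c/2)$. Dividing all edge weights by $\lambda$ leaves (1), and hence $\pi$, unchanged. We therefore describe the test for

$$\lambda=1,\qquad \rho''\le1+K/2 .$$

Algorithm 1 gives an outline. Its terms are defined below.

> **Algorithm 1: Testing a target density**
>
> **Input:** $G$, query node $q$, node weights $\pi$, accuracy $\delta$
>
> 1: Compute a balanced allocation, the prizes, and the hubs;
>
> 2: **for** each connected $X$ with $L\le|X|\le2ML$ **do**
>
> 3: &emsp; **if** $X$ is a witness **then return** its completion;
>
> 4: **for** each hub $h$ **do**
>
> 5: &emsp; Find an optimal packing of rich branches of $h$ by local search;
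>
> 6: &emsp; Extend it greedily to a set $X_h$;
>
> 7: &emsp; **if** $X_h$ is a witness **then return** its completion;
>
> 8: **return** failure;

### 6.1 Free Riders as Prizes

Split each edge weight into nonnegative shares, $w(u,v)=x(u,v)+x(v,u)$, where $x(u,v)$ goes to $u$. Set $x=0$ on non-edges. The load of $u$ is $\ell(u)=\sum_vx(u,v)$. A *balanced allocation* minimizes $\sum_u\ell(u)^2/\pi(u)$. This is a rational convex quadratic program, so an exact solution can be found in polynomial time [14]. It satisfies

$$x(u,v)>0\ \Longrightarrow\ \ell(u)/\pi(u)\le\ell(v)/\pi(v),\tag{3}$$

since otherwise moving a small share from $u$ to $v$ would lower the objective. By (3), the nodes with the largest ratio $\ell/\pi$ receive shares only from edges among themselves. That ratio is therefore their density, and so $\ell(u)\le\rho''\pi(u)$ for every $u$.

Let $B=\{v:\ell(v)>\pi(v)\}$. A node $v\in B$ has *prize* $s(v)=\ell(v)-\pi(v)$ and *cost* $g(v)=0$. A node $v\notin B$ has $s(v)=0$ and $g(v)=\pi(v)$. For every set $X$,

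$$s(X)\le\frac K2\,\pi(X\cap B)=\frac K2\big(\pi(X)-g(X)\big).\tag{4}$$

A node outside $B$ recovers part of its cost from its edges. For sets $P$ and $X$, define the *net cost*

$$a(P\mid X)=\sum_{v\in P\setminus B}\Big(\pi(v)-\sum_{u\in X}x(v,u)\Big).$$

Every summand lies in $[0,\pi(v)]$ and can only decrease when $X$ grows. In particular, $0\le a(P\mid X)\le g(P)$. Put $\beta(X)=s(X)-a(X\mid X)$.

**DEFINITION 1.** [Hub and Witness] *A node $h$ is a hub if $d(h)\le\delta\pi(h)$. A connected set $X$ is a witness if $\beta(X)\ge0$ and $X$ contains a hub or has at least $L$ nodes.*

The query node is a hub. If $v$ is not a hub and $u$ is a neighbor of $v$, then Lemma 1 gives $\delta\pi(v)<d(v)\le\pi(u)+d(u)\le(1+K)\pi(u)$. Thus

$$\pi(u)\ge\pi(v)/L.\tag{5}$$

The next lemma shows that a witness becomes a good community once we add the free riders that it touches.

**LEMMA 4.** *Every set $X$ satisfies $e(X)-\pi(X)\le\beta(X)$. Every witness can be completed in polynomial time to a feasible set of density at least $1/(1+\delta)$.*

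PROOF. We have $e(X)=\sum_{v\in X}\sum_{u\in X}x(v,u)$. Bounding the inner sum by $\ell(v)$ for $v\in B$ gives the inequality.

Let $X$ be a witness. Let $\hat X$ be the union of $X$ and all components of $G[B]$ that meet $X$. It is connected. By (3), a node of $B$ receives shares only from edges inside its component of $G[B]$. So the inequality is an equality for $\hat X$, and

$$e(\hat X)-\pi(\hat X)=\beta(\hat X)\ge\beta(X)\ge0 .$$

Some $v\in X$ has $d(v)\le\delta\pi(X)$. Indeed, take a hub, or apply Lemma 1 to the lightest of at least $L$ nodes. Adding a cheapest path from $v$ to $q$ gives the completion. □

For the analysis of lines 4–8, assume that lines 2–3 found no witness. Since $\beta(X)\ge s(X)-g(X)$, this means that

$$s(X)<g(X)\quad\text{for every connected }X\text{ with }L\le|X|\le2ML.\tag{6}$$

### 6.2 Large Sets without Hubs

Away from hubs, (6) extends to larger sets with a small error.

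**LEMMA 5.** *If $T$ is connected, contains no hub, and has at least $L$ nodes, then $s(T)-g(T)\le\delta\pi(T)$.*

PROOF. Root a spanning tree of $G[T]$. While at least $L$ nodes remain, choose a deepest node $v$ whose remaining subtree has at least $L$ nodes, and cut off this subtree. The resulting piece consists of its center $v$ and the child subtrees, which we call limbs. If a nonempty remainder is left at the end, it contains the parent of the last center. Add it to the last piece as one more limb.

The pieces partition $T$, and each has at least $L$ nodes. Every limb is connected, has fewer than $L$ nodes, and contains a neighbor of its center. It suffices to prove the bound for one piece, with center $v$.

If there are at most $2M$ limbs, (6) applies to the whole piece. Otherwise divide the limbs into $k$ groups, each with between $M$ and $2M$ limbs. Let $Y$ be the union of one group. Applying (6) to $Y\cup\{v\}$ gives $s(Y)-g(Y)<g(v)-s(v)$. Hence the value of $s-g$ on the piece is at most $(k-1)(g(v)-s(v))\le k\pi(v)$. By (5), every group has $\pi(Y)\ge M\pi(v)/L\ge\pi(v)/\delta$. So $k\pi(v)$ is at most $\delta$ times the weight of the piece. □

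### 6.3 Searching around a Hub

Fix a hub $h$.

**DEFINITION 2.** [Branch and Packing] *A branch of $h$ is a connected set of fewer than $L$ non-hub nodes that contains a neighbor of $h$. Put $f(P)=s(P)/2-g(P)$. A branch $P$ is rich if $f(P)\ge0$. A packing is a family of disjoint rich branches, and its value is the sum of $f$ over its members.*

**Local search.** Start from the empty packing. A move removes fewer than $L$ branches and inserts fewer than $L$ branches, and must result in a packing. Repeatedly make the best move, until no move increases the value.

Weighted set packing is NP-hard in general. Here (6) prevents rich branches from forming long overlapping chains, and this makes local search exact.

**LEMMA 6.** *The local search reaches a packing of maximum value after polynomially many moves.*

PROOF. Consider the current packing and an optimal one. Form a bipartite graph with their branches on the two sides, joining branches that intersect. We claim that each component covers fewer than $L$ nodes of $G$.

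Suppose not. Select branches of that component one at a time, each after the first intersecting an earlier one, until their union $X$ has at least $L$ nodes. Then $X$ is connected and $|X|<2L$. Each node lies in at most two selected branches, and all of them are rich. Therefore

$$s(X)\ge\frac12\sum_Ps(P)\ge\sum_Pg(P)\ge g(X),$$

which contradicts (6).

Consequently, exchanging the two sides of one component is a move. There are at most $n$ components, and the gains of their moves sum to the gap between the two packings. So the best move closes at least a $1/n$ fraction of this gap. All packing values have numerators and a common denominator of polynomial bit length. The gap is therefore zero after polynomially many moves. □

Let $U$ be the union of the packing found. Branches that are not rich have $f<0$, so

$$f(U)\ge\sum_{P\in\mathcal P}f(P)\quad\text{for every family }\mathcal P\text{ of disjoint branches of }h.\tag{7}$$

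**Greedy extension.** Write $a_h(P)=a(P\mid P\cup\{h\})$. Start with $W=U$. While some branch $P$ of $h$ satisfies $s(P\setminus W)>a_h(P)$, choose such a branch with the smallest ratio $a_h(P)/s(P\setminus W)$ and add it to $W$. There are at most $n$ steps. At the end, let $X_h=W\cup\{h\}$. This set is connected.

An optimal community may attach one branch to several hubs. The next lemma is stated so that such a branch can be shared among them.

**LEMMA 7.** *Let $\mathcal P$ be a family of disjoint branches of $h$, with a positive integer $D_P$ assigned to each. Then*

$$\beta(X_h)\ge s(h)-g(h)+\sum_{P\in\mathcal P}\psi_h(P),$$

*where*

$$\psi_h(P)=\begin{cases}s(P)-g(P)-a_h(P),&D_P=1;\\[4pt] \dfrac{s(P)}{D_P}-\dfrac{a_h(P)}{D_P-1},&D_P\ge2.\end{cases}$$

PROOF. Suppose that the $i$th greedy step adds branch $P_i$, gains prize $\sigma_i$, and has ratio $\theta_i$. The ratios lie in $[0,1)$. They are nondecreasing, since $s(P\setminus W)$ only decreases. Put $\Gamma=\sum_i\sigma_i(1-\theta_i)$. As $a(X_h\mid X_h)\le g(h)+g(U)+\sum_ia_h(P_i)$, we have

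$$\beta(X_h)\ge s(h)-g(h)+f(U)+\tfrac12s(U)+\Gamma.\tag{8}$$

For $\theta\in(0,1)$, let $W_\theta$ be the set $W$ after all steps of ratio at most $\theta$. Then $\Gamma=\int_0^1s(W_\theta\setminus U)\,d\theta$. The members of $\mathcal P$ are disjoint and prizes are nonnegative, so $\tfrac12s(U)+\Gamma\ge\sum_{P\in\mathcal P}I(P)$, where

$$I(P)=\tfrac12s(P\cap U)+\int_0^1s\big((P\cap W_\theta)\setminus U\big)\,d\theta .$$

Every branch satisfies $s(P\setminus W_\theta)\le a_h(P)/\theta$, since otherwise another step of ratio below $\theta$ would follow. For any integer $k\ge2$, restricting the integral to $[1-1/k,1]$ gives

$$I(P)\ge\frac{s(P\cap U)}{k}+\int_{1-1/k}^1\Big(s(P\setminus U)-\frac{a_h(P)}{\theta}\Big)d\theta\ge\frac{s(P)}k-\frac{a_h(P)}{k-1}.$$

If $D_P\ge2$, taking $k=D_P$ gives $I(P)\ge\psi_h(P)$. If $D_P=1$, taking $k=2$ gives $I(P)+f(P)\ge\psi_h(P)$. Apply (7) to the branches with $D_P=1$ and substitute into (8). □

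### 6.4 The Overall Procedure

We can now bound the optimum when the test fails.

**LEMMA 8.** *If Algorithm 1 fails, every feasible set $S$ satisfies $\rho(S)\le(1+\delta)/(1-c/2)$.*

PROOF. Let $Z$ be the set of hubs in $S$. It contains $q$. Let $\mathcal P$ consist of the components of $G[S\setminus Z]$ with fewer than $L$ nodes. For $P\in\mathcal P$, let $Z_P$ be the set of hubs in $Z$ adjacent to $P$, and put $D_P=|Z_P|$. Since $S$ is connected, $D_P\ge1$. The set $P$ is a branch of every $h\in Z_P$.

Let $y_h=\sum_{v\in P\setminus B}x(v,h)$. Then $a_h(P)=a(P\mid P)-y_h$. All neighbors of $P$ in $S\setminus P$ belong to $Z_P$, so $a(P\mid S)=a(P\mid P)-\sum_{h\in Z_P}y_h$. It follows that

$$\sum_{h\in Z_P}a_h(P)=(D_P-1)\,a(P\mid P)+a(P\mid S)\le(D_P-1)\,g(P)+a(P\mid S).$$

In both cases of the definition of $\psi_h$, this yields

$$\sum_{h\in Z_P}\psi_h(P)\ge s(P)-g(P)-a(P\mid S).$$

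No $X_h$ is a witness, so $\beta(X_h)<0$ for every hub $h$. Apply Lemma 7 to each $h\in Z$ and the members of $\mathcal P$ adjacent to it. Summing gives

$$s(Z)-g(Z)+\sum_{P\in\mathcal P}\big(s(P)-g(P)-a(P\mid S)\big)<0 .$$

Add Lemma 5 for the other components of $G[S\setminus Z]$. Since net costs are nonnegative, we obtain the first inequality below. The second follows from (4) and $\beta(S)\le s(S)$.

$$\beta(S)\le g(S)+\delta\pi(S),\qquad \beta(S)\le\frac K2\big(\pi(S)-g(S)\big).$$

Multiply the first by $K/2$ and add the second. The term $g(S)$ cancels, leaving

$$\beta(S)\le\frac{K}{2+K}(1+\delta)\pi(S)=\frac{c}{2-c}(1+\delta)\pi(S).$$

By Lemma 4, $\rho(S)\le1+\beta(S)/\pi(S)\le2(1+\delta)/(2-c)$. □

PROOF OF THEOREM 5. Return to the original edge weights. Put $\lambda_i=(1+\delta)^i\rho''/(1+K/2)$. Compute a feasible set of density at least $\lambda_0$ by Theorem 2. Then test $\lambda_0,\lambda_1,\ldots$ until the first failure, and return the densest feasible set found. A test must fail once $\lambda_i>(1+\delta)\rho''$, so the number of tests depends only on $c$ and $\varepsilon$.

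Suppose that the first failure is at $\lambda_i$. We hold a set of density at least $\lambda_i/(1+\delta)^2$, from the preceding test if $i\ge1$ and from Theorem 2 if $i=0$. Lemma 8 gives $\rho^*\le(1+\delta)\lambda_i/(1-c/2)$. The ratio is therefore at least $(1-c/2)(1+\delta)^{-3}\ge1-c/2-\varepsilon$.

Line 2 examines $n^{O(ML)}$ sets, and a best move is found among $n^{O(L^2)}$ candidates. Finally, $L\le M$ and $ML=O(\varepsilon^{-3}(1-c)^{-2})$. □

## 7. PROBLEM VARIANTS

We now allow multiple query nodes. Lemma 1 joins any node cheaply to some query node, but it does not join the query nodes to one another. This rules out a constant ratio.

**THEOREM 6.** *Fix a rational $c\in(0,1)$, and let $k=|Q|\ge2$ be part of the input. QDC has a polynomial time algorithm with ratio*

$$\frac{2-2c}{(2-c)(1+2\ln k)}.$$

*For every fixed $\varepsilon>0$, ratio $(1+\varepsilon)/\ln k$ for all large $k$ is not achievable in polynomial time on edge-weighted graphs unless P = NP.*

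PROOF. Let $S^*$ be optimal. The algorithm of Klein and Ravi [13] approximates the minimum node-weighted Steiner tree on $k$ terminals within a factor $2\ln k$. It gives a connected set $T\supseteq Q$ with $\pi(T)\le2\ln k\cdot\pi(S^*)$. Keeping the weights $\pi$, solve QDC′ with $T$ as the required set. The solution $S'$ satisfies

$$\rho(S')\ge\rho(S^*\cup T)\ge\rho^*/(1+2\ln k).$$

Each component of $G[S']$ other than the one containing $T$ has at least two nodes, since deleting an isolated node would increase the density. Join its lightest node to a query node by Lemma 1. The result is feasible, and the total node weight grows by a factor of at most $1+K/2$.

For hardness, take a set cover instance with $k-2$ elements and $m$ sets. The query nodes are the elements and two further nodes $q_0,q_1$, which are joined by an edge of weight 1. Each set is a node adjacent to $q_0$ and to its elements, by edges of equal weights summing to $\omega=1/(mk^2)$. All its neighbors are query nodes, so its weight is $\pi_0=w_{\max}/(c\omega)\ge1/\omega$.

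The feasible sets correspond exactly to the covers. A cover with $t$ sets has density

$$\frac{1+t\omega}{k+t\pi_0}=\frac{1\pm O(1/k)}{t\pi_0}.$$

Ratio $(1+\varepsilon)/\ln k$ would thus approximate set cover within $(1-\varepsilon')\ln(k-2)$, for some fixed $\varepsilon'>0$ and all large $k$. This is NP-hard [4]. □

## 8. CONCLUSIONS

The decay factor determines how well the query biased densest connected subgraph can be approximated. For one query node, fixed $c$, and edge-weighted graphs, the threshold is $1-c/2$. It stays above $1/2$ even where the two relaxations overestimate the optimum by a large factor. Our algorithm also applies to unweighted graphs, but the hardness proof uses edge weights, and the unweighted threshold remains open. We have also not determined the threshold for a fixed number $k\ge2$ of query nodes, or whether the ratio $1-c/2$ can be approached in a practical running time.

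## 9. REFERENCES

[1] F. Bonchi, D. García-Soriano, A. Miyauchi, and C. E. Tsourakakis. Finding densest k-connected subgraphs. arXiv:2007.01533, 2020.

[2] X. Chen, X. Hu, and C. Wang. Finding connected dense k-subgraphs. arXiv:1501.07348, 2015.

[3] M. Danisch, T.-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. In *WWW*, 2017.

[4] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[5] Y. Fang et al. A survey of community search over big graphs. arXiv:1904.12539, 2019.

[6] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh. PASS approximation: a framework for analyzing and designing heuristics. *Algorithmica*, 66(2), 2013.

[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5(2), 1980.

[8] X. Huang, L. V. S. Lakshmanan, J. X. Yu, and H. Cheng. Approximate closest community search in networks. *PVLDB*, 9(4), 2015.

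[9] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Discrete Math.*, 2(1), 1989.

[10] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[11] S. Khuller and B. Saha. On finding dense subgraphs. In *ICALP*, 2009.

[12] J. Kim, S. Luo, G. Cong, and W. Yu. DMCS: density modularity based community search. In *SIGMOD*, 2022.

[13] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1), 1995.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5), 1980.

[15] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. arXiv:1705.03581, 2017.

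[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.*, 41(6), 2012.

[18] Y. Wu, R. Jin, J. Li, and X. Zhang. Robust local community detection: on free rider effect and its elimination. *PVLDB*, 8(7):798–809, 2015.

[19] Y. Wu, R. Jin, and X. Zhang. Fast and unified local search for random walk based k-nearest-neighbor query in large graphs. In *SIGMOD*, pages 1139–1150, 2014.
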